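# The Limit of Pseudo-Substitutability: Exponential Communication for Approximate Pairwise Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider matching markets with strict preferences and $m$ contracts, at most one per doctor–hospital pair. Under pseudo-substitutability, a pairwise stable allocation can be found with $O(m\log m)$ bits of communication. Suppose instead that agents on both sides may have substitutable preferences or copies of one fixed preference that is not pseudo-substitutable. We prove that, for some $\varepsilon>0$, randomized protocols then need $2^{\varepsilon m}$ bits in the worst case, even to find an individually rational allocation with at most $\varepsilon m$ blocking contracts. More generally, on every many-to-many or many-to-one domain that is closed under renaming and contains the substitutable preferences, either deferred acceptance works or this bound holds. The bound is optimal up to the constant in the exponent. It also applies to some domains on which stable allocations always exist.

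## 1 Introduction

This paper asks how far a preference domain can be enlarged before pairwise stable allocations become impossible to find efficiently. Our main result is an exponential lower bound that holds as soon as deferred acceptance stops working, even if a constant fraction of the contracts may block.

Guiñazú, Juarez, Manasero, Neme and Oviedo (2026) introduce *pseudo-substitutable* preferences, which allow some complementarities, and prove that they guarantee a pairwise stable allocation. They motivate pairwise stability by its tractability and by its relevance to decentralized markets. Any improvement of their existence theorem should therefore be judged by whether the agents can reach the allocations it promises.

We give a complete answer for markets with at most one contract per pair. Call a preference *online* if its holder can respond to any growing sequence of offers without ever wanting a single rejected contract back. Deferred acceptance works when the proposers are pseudo-substitutable and the receivers are online. We prove that every other domain that contains the substitutable preferences, and is closed under renaming, requires exponential communication even for approximate stability.

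When both sides draw from a common class of preferences, the boundary is therefore exactly pseudo-substitutability. One additional preference is enough to raise the cost from nearly linear to exponential.

The lower bound is not caused by nonexistence. We exhibit domains that guarantee stable allocations and are subject to it. They also show that the maximality theorem of Guiñazú et al. does not hold as stated (Section 4). Our result gives a sense in which their domain is nevertheless the largest possible.

### Communication as the Relevant Cost

Communication lower bounds need no unproved complexity assumption and allow unlimited computation. They cover clearinghouses that ask choice queries, since each answer takes at most $m$ bits. They also cover decentralized sequences of offers, rejections and renegotiations. On the domains of our theorem, all such processes need exponentially many steps in the worst case, although stability can be *verified* with $O(m)$ bits.

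### Related literature

Segal (2007) studies the communication requirements of stable matching through the information needed to verify an outcome. Gonczarowski et al. (2019) prove $\Omega(n^2)$ bounds for exact and approximate stable marriage with $n$ agents per side, which is linear in the number of contracts. Csáji (2026) proves PPAD-completeness for exact integral stable matchings in particular classes where they always exist. Our bound is unconditional, tolerates a linear number of blocking contracts, and classifies the domains to which it applies.

The positive half of the classification is a routine extension of Gale and Shapley (1962). The online condition is close to observable substitutability (Hatfield, Kominers and Westkamp, 2021). It is also close to the order-dependent substitutable selections of Bando, Hirai and Imamura (2025, revised 2026), discussed by Bansal, Bhattacharya and Khare (2026).

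The lower bound borrows several ideas. Matching markets are viewed as networks of gates by Mayr and Subramanian (1992). Rooted circuits come from antimatroid theory (Korte, Lovász and Schrader, 1991). Approximate agreement and the use of Sperner's lemma for agreement problems come from distributed computing (Dolev et al., 1986; Herlihy and Shavit, 1999). Hiding a fixed point along a long path is due to Hirsch, Papadimitriou and Vavasis (1989). Rubinstein (2016) made that construction robust with error-correcting codes, and Babichenko and Rubinstein (2017) lifted it to communication for Nash equilibria. Our task is to obtain such a construction from an *arbitrary* violation of the two preference conditions.

Section 2 presents the model. Section 3 states the main result and proves the structural lemma behind it. Section 4 compares it with maximality for existence, and Section 5 concludes. The remaining proofs are in Appendices A and B.

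## 2 Model and preliminaries

A market has finite sets of doctors $D$, hospitals $H$ and contracts $X$, with $m=|X|$. Each contract involves one doctor and one hospital, and each pair has at most one contract. Agent $a$ has a strict preference over the subsets of its contracts $X_a$. We write $A+x$ for $A\cup\{x\}$ and $A-x$ for $A\setminus\{x\}$.

Given a preference $P$ over the subsets of a finite set $E$, let $C(B)$ be the best subset of $B$. A set $A$ is *acceptable* if $C(A)=A$. A contract $x\notin A$ is *desired at* $A$ if $x\in C(A+x)$. The preference is *substitutable* if $B\setminus C(B)$ is increasing in $B$ under inclusion. It has *unit demand* if all sets of two or more contracts rank below $\emptyset$.

An allocation $Y\subseteq X$ is *individually rational* if each $Y_a=Y\cap X_a$ is acceptable to $a$. A contract outside $Y$ *blocks* if both parties desire it at their assignments. An individually rational allocation is *$\varepsilon$-stable* if at most $\varepsilon m$ contracts block, and *(pairwise) stable* if none does.

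**Definition 1** (Guiñazú et al., 2026). A preference $P'$ is a *sub-preference* of $P$ if every set $A$ acceptable under $P'$ is acceptable under $P$, and every contract desired at such an $A$ under $P$ is also desired there under $P'$. A preference is **pseudo-substitutable** if it has a substitutable sub-preference.

A *domain* specifies a class of preferences for each side, closed under renaming contracts. It is *standard* in either of two cases:

- *Many-to-many:* both classes contain all substitutable preferences.
- *Many-to-one:* the hospitals' class contains all substitutable preferences, and the doctors' class consists of the unit-demand preferences.

In a *protocol*, the contracts are public and each agent knows its own preference. Agents broadcast messages, possibly using shared randomness, and the transcript determines an allocation. The cost is the worst-case number of bits sent.

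We will describe preferences by offers and rejections. A pair $(O,R)$ with $R\subseteq O\subseteq E$ is **admissible** if $O\setminus R$ is acceptable and no member of $R$ is desired at $O\setminus R$. For example, $(O,O\setminus C(O))$ is always admissible. A *selection on* $B$ is an increasing map $\rho$ such that $(O,\rho(O))$ is admissible for all $O\subseteq B$.

A *circuit* is a minimal unacceptable set $Z$. Since its proper subsets are acceptable, $C(Z)=Z-t$ for some $t$, called its *root*. The only admissible pair with offers $Z$ is $(Z,\{t\})$.

**Lemma 1.**

1. *If $\rho$ is a selection, then $\rho(O)$ is the set of roots of circuits contained in $O$. Each $t\in\rho(O)$ is the root of a circuit contained in $(O\setminus\rho(O))+t$.*
2. *A preference is pseudo-substitutable if and only if it has a selection on $E$.*

*Proof.* The root of a circuit $Z\subseteq O$ lies in $\rho(Z)\subseteq\rho(O)$. Conversely, if $t\in\rho(O)$, then $(O\setminus\rho(O))+t$ is unacceptable and contains a circuit. Its root lies in $\rho(O)$, so it is $t$. This proves part 1.

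If $C'$ is the choice function of a substitutable sub-preference, then $O\mapsto O\setminus C'(O)$ is a selection by Definition 1.

Conversely, given a selection, put $K(O)=O\setminus\rho(O)$. This choice function is substitutable. By part 1 it is also consistent: $K(O)\subseteq O'\subseteq O$ implies $K(O')=K(O)$. Every substitutable, consistent choice function is induced by a strict preference (see Yang, 2020). If $K(A)=A$, then $A$ is acceptable under $P$. If moreover $t\notin K(A+t)$, then $K(A+t)=A$, so $t$ is not desired at $A$ under $P$. Thus the preference inducing $K$ is a sub-preference of $P$. $\square$

## 3 The communication cost of stability

**Definition 2.** A preference is **online** if there is a family $\mathcal W$ of admissible pairs, containing $(\emptyset,\emptyset)$, with the following property. Whenever $(O,R)\in\mathcal W$ and $O'\supseteq O$, there is $R'\supseteq R$ with $(O',R')\in\mathcal W$.

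By Lemma 1, pseudo-substitutable preferences are online. The converse fails.

**Example 1.** Let $E=\{1,2,3,4\}$ and
$$P^\circ:\ 1234,\ 12,\ 34,\ 13,\ 14,\ 23,\ 24,\ 1,\ 2,\ 3,\ 4,\ \emptyset .$$
The circuits $123,124,134,234$ have roots $3,4,1,2$. A selection would therefore reject all of $E$, which is not admissible. So $P^\circ$ is not pseudo-substitutable.

It is online. The agent keeps all offers until one of the teams $12$ and $34$ is available, and from then on keeps exactly that team. $\Diamond$

A **deferred acceptance domain** is one in which all preferences of one side are pseudo-substitutable and all preferences of the other side are online.

**Proposition 1.** *On a deferred acceptance domain, a deterministic protocol finds a stable allocation with $O(m\log m)$ bits.*

*Proof.* Say the doctors are pseudo-substitutable, with choice functions $K_d$ as in Lemma 1. Let $R$ be the set of contracts rejected so far. Doctor $d$ offers the members of $K_d(X_d\setminus R)$ that she has not yet offered. A hospital receiving offers extends its pair within its family $\mathcal W$ and announces its new rejections.

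After the doctors' first moves, an agent moves only when one of its contracts has been announced. Each contract is announced at most twice, which gives the bound.

Let $Y$ consist of the offers never rejected. Since $K_d$ is substitutable, $Y_d=K_d(X_d\setminus R)$ at the end. All assignments are acceptable. A contract in $R$ is not desired by its hospital, and any other contract outside $Y$ is not desired by its doctor. $\square$

Our main result says that these are the only standard domains with subexponential cost.

**Theorem 1.** *Fix a standard domain that is not a deferred acceptance domain. There is $\varepsilon>0$ such that the following holds for all large $m$. Suppose a randomized protocol outputs an $\varepsilon$-stable allocation with probability at least $2/3$ on every market of the domain that has $m$ contracts and a stable allocation. Then its cost is at least $2^{\varepsilon m}$.*

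*This remains true when all preferences are public except those of two agents, which are known to be substitutable.*

*Proof.* See Appendix A. $\square$

Announcing all preferences costs $2^{O(m)}$ bits, so the cost on these domains is $2^{\Theta(m)}$.

**Corollary 1.** *On a standard many-to-many domain with the same class for both sides, stable allocations can be found with $2^{o(m)}$ bits, whenever they exist, if and only if every preference is pseudo-substitutable. On a standard many-to-one domain, this is possible if and only if every hospital preference is online.*

### 3.1 Properties of preferences that are not pseudo-substitutable

The proof of Theorem 1 needs a feature shared by all failures of pseudo-substitutability. We show that there are always *two* sets of rejections that can be forced separately but cannot occur together.

Call a pair $(I,F)$ of disjoint sets **forcing** if, for each $t\in F$, every admissible pair $(I+t,R)$ has $t\in R$.

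**Lemma 2.** *If $P$ is not pseudo-substitutable, there are a set $U\subseteq E$ and forcing pairs $(I_0,F_0)$, $(I_1,F_1)$ of subsets of $U$ such that no admissible pair $(U,R)$ has $R\supseteq F_0\cup F_1$.*

*Proof.* For any set $B$, let $\rho(B)$ be the set of roots of circuits in $B$. Call $B$ *regular* if it has a selection, which must then be $\rho$. We use three facts.

(a) *If $I\subseteq O$ contains no circuit, $(O,R)$ is admissible and $O\setminus R\subseteq I$, then $O\setminus R=I$.* Otherwise a rejected member of $I$ would be desired.

(b) *If $B$ is regular, then $(B\setminus\rho(B),\rho(B))$ is forcing.* Let $I=B\setminus\rho(B)$ and $t\in\rho(B)$. For every $J\subseteq I$ we have $\rho(J+t)\subseteq\{t\}$, so $C(J+t)\supseteq J$. Hence every member of $I\setminus J$ is desired at $J+t$. An admissible pair on $I+t$ that keeps $t$ must therefore keep everything, but $I+t$ is unacceptable. In particular, a circuit $Z$ with root $t$ gives the forcing pair $(Z-t,\{t\})$.

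(c) *If $B$ is regular and $v,w\in\rho(B)$ are distinct, then $w\in\rho(B-v)$.* This follows from Lemma 1.

Let $U$ be a minimal set that is not regular. Then $(U,\rho(U))$ is not admissible, and so $\rho(U)\neq\emptyset$. Suppose, for a contradiction, that the rejections of any two forcing pairs in $U$ can occur together at $U$.

For $t\in\rho(U)$, put $Q_t=\rho(U-t)$ and $J_t=(U-t)\setminus Q_t$. The set $J_t$ contains no circuit. Combine the forcing pair $(J_t,Q_t)$ with a circuit rooted at $t$. By (a), the pair $(U,Q_t+t)$ is admissible. Thus $t$ is not desired at $J_t$. Also $Q_t+t\neq\rho(U)$, so $J_t$ contains some $u\in\rho(U)$.

If $J_t+t=U$, combining circuits rooted at $t$ and $u$ contradicts (a). So $J_t+t$ is regular. It is unacceptable, so $\rho(J_t+t)\ne\emptyset$. Two possibilities can be excluded.

- If $t\in\rho(J_t+t)$, then $\rho(J_t+t)=\{t\}$ by (a). By (b), the pair $(J_t,Q_t+t)$ is forcing. Combining it with a circuit rooted at $u$ contradicts (a).
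- If $\rho(J_t+t)=\{w\}$ with $w\neq t$, then $C(J_t+t)=J_t+t-w$. This makes $t$ desired at $J_t$.

Therefore, for every $t\in\rho(U)$, the set $\rho(J_t+t)$ lies in $J_t$ and has at least two members.

Fix $t$ and take distinct $v,v'\in\rho(J_t+t)$. By (c), $v'\in Q_v$ and $v\in Q_{v'}$. Take $w\in\rho(J_v+v)\subseteq J_v$. Since $v'\notin J_v+v$, we have $w\in Q_{v'}$. Applying (c) to $v,w\in\rho(U-v')$ gives $w\in Q_v$, contradicting $w\in J_v$. $\square$

## 4 Positioning the Lower Bound Relative to Existence

Theorem 1 applies to domains that guarantee existence, in both kinds of market. For many-to-many markets we use $P^\circ$. For many-to-one markets we need a preference that is not online.

**Example 2.** The contracts are $x,t,u,v$ and those of $S=S_0\cup S_1\cup S_2$, where the $S_j$ are disjoint pairs. The acceptable sets of $P^\bullet$ consist of a core and an addition, in the following tiers from best to worst.

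| Tier | Core | Addition |
|---|---|---|
| 1 | $xSt$ | a subset of $uv$ |
| 2 | $xS_0S_1$ | a subset of $uv$, or $vt$ |
| 3 | $xS_0S_2$ | a subset of $uv$, or $ut$ |
| 4 | $xS_0$ | a subset of $uv$, or $ut$, or $vt$ |
| 5 | $x$ | a subset of $uvt$ |
| 6 | $S$ | a subset of $uv$ |
| 7 | a proper subset of $S$ | a subset of $uvt$ |

Within a tier, larger sets come first. Among sets of equal size, those without $t$ come first, and remaining ties are broken arbitrarily. Unlisted sets rank below $\emptyset$.

This preference is not online. Offered $S+t$, the agent must reject $t$. Offered $x$ next, it must keep the core of tier 2, 3 or 4. Now offer $u$ in the case of tier 3, and $v$ otherwise. At every acceptable set that it can still keep, the agent desires $x$, the new contract, or $t$. $\Diamond$

**Proposition 2.** *A stable allocation exists whenever each agent's preference is pseudo-substitutable or a renaming of $P^\circ$ or $P^\bullet$.*

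*Proof.* See Appendix B. $\square$

Adding $P^\circ$ to one side of the pseudo-substitutable domain thus leaves the cost at $O(m\log m)$. Adding it to both sides preserves existence but raises the cost to $2^{\Theta(m)}$. Adding $P^\bullet$ for hospitals has the latter effect in many-to-one markets.

Proposition 2 contradicts Theorem 2 of Guiñazú et al. (2026), according to which any preference outside their domain leads to nonexistence alongside some pseudo-substitutable agents. Our proof also works if those agents have several contracts per pair. Their argument establishes nonexistence for a sub-preference and infers it for the original preference. However, the original preference can have additional stable allocations.

## 5 Final Remarks

Among standard domains common to both sides, pseudo-substitutability is the largest on which stability can be reached with subexponential communication. Neither randomization nor a sufficiently small constant share of blocking contracts moves this boundary.

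The constant $\varepsilon$ depends on the domain, and we have not optimized it. The two private agents in our construction have many contracts and general substitutable preferences. We do not classify domains that contain only the responsive preferences, or domains with several contracts per pair.

## Appendix A: Proof of Theorem 1

We first show that markets simulate networks of gates, with blocking contracts acting as faults. Lemma 2 then supplies a gate that arbitrates between two requests but may remain undecided. From it we build a network that decides a constant fraction of many requests, unless its state reveals the answer to a hard search problem. Finally, we arrange that those decisions cannot all be made.

### A.1 Markets and networks

A *network* consists of gates joined by wires, with cycles allowed. Each wire carries a bit from one source gate to one target gate. We identify bit vectors with sets and use three kinds of gate.

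- A *monotone gate* computes an increasing function. This includes copying and discarding bits.
- A *hospital gate* for $P$ permits input $O$ and output $R$ whenever $(O,R)$ is admissible.
- A *doctor gate* for $P$ permits input $E\setminus O$ and output $E\setminus R$ whenever $(O,R)$ is admissible.

The last two are *preference gates*. A *state* gives each wire a sent bit and a received bit, so that every gate sends a permitted output for the input it receives. A wire is *faulty* if its two bits differ. A *solution* is a state without faults.

**Lemma 3.** *Fix finitely many preferences for the preference gates.*

1. *A network with $w$ wires gives a market with $O(w)$ contracts. Each preference gate becomes an agent on the indicated side with that preference. Each monotone gate becomes a substitutable hospital, and its function affects only that hospital's preference. All other agents have unit demand. A solution gives a stable allocation, and an individually rational allocation with $b$ blocking contracts gives a state with $O(b)$ faults.*
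2. *Every market gives a network, consisting of its agents' preference gates, whose solutions give stable allocations.*

*Proof.* For part 1, first insert two identity gates into each wire. Represent each resulting wire by a unit-demand doctor who ranks its source first and its target second.

For a monotone gate $f$, write a set of doctors as $B\cup J$, with inputs $B$ and outputs $J$. The hospital ranks the sets with $J\cap f(B)=\emptyset$ first by $|B|$ and then by $|J|$, preferring larger values. It ranks all other sets below $\emptyset$. Its choice from $B\cup J$ is $B\cup(J\setminus f(B))$, which is substitutable.

For a hospital gate $h$ and each $e\in E$, merge the doctors of input $e$ and output $e$. The merged doctor ranks the input's source first, $h$ second, and the output's target third.

For a doctor gate $d$ and each $e\in E$, create a unit-demand hospital $h_e$. It serves as the target of input $e$ and the source of output $e$. It ranks the input doctor first, $d$ second, and the output doctor third.

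Given a solution, assign each wire's doctor to the source if the bit is 0, and pass her on to the target if it is 1. Assign $O\setminus R$ to the agent of each doctor gate. Every preference agent then holds $O\setminus R$ and has exactly the partners in $O$ available. Every other hospital holds its choice from its available partners. So the allocation is stable.

Conversely, take an individually rational allocation. Give a wire the *value* 1 if its doctor works neither for its source nor for a hospital she prefers to the source.

Let a monotone gate receive the set $B$ of input doctors it employs, and send $f(B)$. Each difference between these bits and the wire values is a blocking contract of that hospital.

Let a preference gate receive the wire values. If its hospital, or each of its hospitals $h_e$, has no blocking contract, then the output values are permitted by the definition of admissibility, and the gate sends them. Otherwise it sends any permitted output. Each blocking contract thus accounts for boundedly many faults.

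For part 2, join the two gates of each contract $x$ by one wire in each direction. In a solution, $x\in O_h$ exactly when $x\notin R_d$, and $x\in O_d$ exactly when $x\notin R_h$. The contracts rejected by neither party therefore give each agent $O_a\setminus R_a$. Every other contract is undesired by a party that rejects it. $\square$

### A.2 Arbiters

A *signal* is a subset of $\{0,1\}$, carried by two wires. An *arbiter* is a network with an input signal $z$ and an output signal $g$ such that, in the absence of faults,
$$g\subseteq z,\qquad |g|\le1,\qquad g=z\ \text{ if }|z|=1. \tag{1}$$
A *dual arbiter* satisfies instead
$$g\supseteq z,\qquad g\ne\emptyset,\qquad g=z\ \text{ if }|z|=1. \tag{2}$$

**Lemma 4.** *If $P$ is not pseudo-substitutable, its hospital gate and a monotone gate form an arbiter. Its doctor gate and a monotone gate form a dual arbiter.*

*Proof.* Take the sets of Lemma 2 and order each $F_b$. Let $R$ be the output of the hospital gate. Put $b\in g$ if $b\in z$ and $F_b\subseteq R$. For each $b\in z$, offer the hospital $I_b$ and every member of $F_b$ whose predecessors all lie in $R$. If $g=\{0,1\}$, offer all of $U$. These rules are increasing in $(z,R)$.

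By Lemma 2, $g\ne\{0,1\}$. Suppose $z=\{b\}$ and $g=\emptyset$, and let $t$ be the first member of $F_b\setminus R$. The hospital keeps a subset of $I_b+t$ that contains $t$, and desires no other member of $I_b+t$. This contradicts forcing, so (1) holds.

Complementing all bits exchanges hospital and doctor gates, preserves monotone gates, and turns (1) into (2). $\square$

Arbiters let us **refine** a signal $\zeta$ to precision $2^{-n}$. The result is a set $\Lambda\subseteq[0,1]\cap2^{-n}\mathbb Z$, carried by one wire per grid point. It equals $\zeta$ if $|\zeta|\le1$, and otherwise consists of one point or two adjacent points.

To do this, start with $\Lambda=\zeta$ and halve the mesh $n$ times. At each step, feed an arbiter the parities of the positions of the members of $\Lambda$ in the current grid. The new set contains the midpoint of any two adjacent members, and every member whose parity the arbiter outputs. These rules are increasing. A single point stays in place, and an adjacent pair becomes its midpoint together with at most one endpoint.

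### A.3 A robust encoding of Sperner's lemma

Let $k$ be large and $N=\lfloor2^{k/600}\rfloor$. Divide
$$T=\{p\in\mathbb R_+^3:p_1+p_2+p_3=N\}$$
into the usual triangular cells with integer vertices. A Sperner coloring gives each vertex $v$ a color $\ell(v)\in\{j:v_j>0\}$. Encode each color by two bits, so that every string of $M=(N+1)(N+2)$ bits describes such a coloring.

We use two known results.

- Finding a trichromatic cell takes $\Omega(\sqrt N)$ randomized queries (Friedl et al., 2005, Theorem 8).
- Consider any search problem on $M$ bits. Suppose that, for each bit, Bob holds a table of $M^{256}$ bits and Alice holds a pointer to the entry giving its value. Then the randomized communication complexity is $\Theta(\log M)$ times the randomized query complexity (Göös, Pitassi and Watson, 2017, Theorem 1 and Section 2).

With their inputs in this form, Alice and Bob need $2^{\Omega(k)}$ bits to find a trichromatic cell. A *record* is a pair consisting of a bit position and a pointer. There are $M^{257}\le2^k$ possible records.

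**Lemma 5.** *For each $\gamma>0$ there is $\Delta>0$ such that, for large $k$, there are $2^k$ vectors in $[0,1]^k$ with the following property. Every linear combination of at most nine of them, with coefficient vector $\mu$, has absolute value at least $\Delta\|\mu\|_\infty$ in all but $\gamma k$ coordinates.*

*Proof.* Choose all entries independently and uniformly. Fix nine of the vectors and a point $\mu$ of a finite $\Delta/9$-net of $\{\|\mu\|_\infty=1\}$. Each coordinate of the combination has absolute value below $2\Delta$ with probability at most $4\Delta$. The probability that more than $\gamma k$ coordinates do so is at most $2^k(4\Delta)^{\gamma k}$, which is at most $2^{-10k}$ for small $\Delta$. Take a union bound over the net and the at most $2^{9k}$ tuples. Passing from the net to an arbitrary unit vector loses at most $\Delta$. $\square$

Rounding the entries down to multiples of $\Delta$ gives $2^k$ *codewords* over a bounded alphabet, any two of which agree in at most $\gamma k$ positions.

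An *array* is a point $\xi=(\xi_i^0,\xi_i^1)_{i\le k}\in[0,1]^{2k}$. We use the norm $\|\xi\|=\frac1k\sum_{i,b}|\xi_i^b|$. Given $\alpha>0$, call $\xi$ *heavy* if $\|\xi\|\ge\alpha/2$. For $y\in[0,1]^k$, put
$$r_i(\xi,y)=\xi_i^1(1-y_i)-\xi_i^0y_i,\qquad \Phi(\xi,y)=\frac1k\sum_i|r_i(\xi,y)|.$$
Note that $|r_i|\le1$, that $r_i>0$ implies $\xi_i^1>0$, and that $r_i<0$ implies $\xi_i^0>0$.

**Lemma 6.** *For each $\alpha\in(0,1]$ there are $\tau,L>0$ such that the following holds for large $k$. There is a map $p$ from some of the heavy arrays to $T$, independent of the coloring. For each coloring there is a map $\psi$ from all heavy arrays to $[0,1]^k$. These maps satisfy:*

1. *$\Phi(\xi,\psi(\xi))\ge\tau$, unless $p(\xi)$ is defined and lies in a trichromatic cell.*
2. *$\|\psi(\xi)-\psi(\xi')\|_\infty\le L\|\xi-\xi'\|$.*
3. *$\psi(\xi)$ depends only on the colors of the vertices of the smallest face of a cell containing $p(\xi)$, and on no color if $p(\xi)$ is undefined.*
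4. *If $\|\xi-\xi'\|<\tau/2$ and both points are defined, then $|p(\xi)-p(\xi')|\le1$.*

*Proof.* **Embedding the triangle.** Apply Lemma 5 with $\gamma=\alpha/8$. Assign distinct vectors to the vertices, and extend affinely on cells to a map $\iota:T\to[0,1]^k$. This map is Lipschitz from Euclidean distance to the sup norm, with an absolute constant.

For a heavy array $\xi$, put $\|y\|_\xi=\frac1k\sum_i(\xi_i^0+\xi_i^1)|y_i|\le2\|y\|_\infty$. Then
$$|\Phi(\xi,y)-\Phi(\xi,y')|\le\|y-y'\|_\xi\le\Phi(\xi,y)+\Phi(\xi,y'). \tag{3}$$
A combination as in Lemma 5 has $\xi$-norm at least $(\alpha/2-2\gamma)\Delta\|\mu\|_\infty=6\kappa\|\mu\|_\infty$, where $\kappa=\alpha\Delta/24$. It follows that
$$\|\iota(p)-\iota(q)\|_\xi\ge\kappa\min\{1,|p-q|\}. \tag{4}$$
Indeed, let $\mu$ be the difference of the barycentric weights of $p$ and $q$. If their supports are disjoint, then $\|\mu\|_\infty\ge1/3$. If they share a vertex $v_0$, then $p-q=\sum_v\mu_v(v-v_0)$ gives $|p-q|\le6\|\mu\|_\infty$.

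Points at distance at least 3 have disjoint supports. Therefore
$$\|\iota(p)-y\|_\xi\ge\kappa\quad\text{if } y\in[\iota(q),\iota(q')]\text{ and }|p-q|,|p-q'|\ge3. \tag{5}$$

**Decoding an array.** Let $\delta(\xi)=\min_{q\in T}\Phi(\xi,\iota(q))$. Both $\Phi$ and $\delta$ are 1-Lipschitz in $\xi$. Let $\tau\le\kappa/16$ be small. Choose a regular grid $G\subset T$, of mesh depending only on $\tau$, such that every point of $\iota(T)$ is within $\tau/4$ of $\iota(G)$ in the sup norm.

When $\delta(\xi)\le3\tau$, define $p(\xi)$ as the average of the points $q\in G$ with weights
$$\max\{0,\,4\tau-\Phi(\xi,\iota(q))\}.$$
Some weight is at least $\tau/2$. By (3) and (4), the points of positive weight are within $8\tau/\kappa\le1/2$ of each other. Hence $\Phi(\xi,\iota(p(\xi)))\le4\tau+O(\tau/\kappa)$. Fix $\tau$ small enough that
$$\Phi(\xi,\iota(p(\xi)))\le\kappa/6. \tag{6}$$

If $p$ is defined at $\xi$ and $\xi'$, and $\|\xi-\xi'\|<\tau/2$, then some grid point has positive weight for both. All positive weights lie within $1/2$ of that point, which proves part 4. There are boundedly many such weights, each is 1-Lipschitz, and each total is at least $\tau/2$. So $|p(\xi)-p(\xi')|=O(\|\xi-\xi'\|)$, with a constant depending only on $\alpha$.

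**The map $\psi$.** Put $\phi(v)=v-e_{\ell(v)}+(\frac13,\frac13,\frac13)$ at each vertex, where $e_j$ is the $j$th unit vector, and extend affinely on cells. Then $\phi$ maps $T$ to $T$, and $|\phi(p)-p|\ge1/3$ unless $p$ lies in a trichromatic cell.

Fix a corner $o$ of $T$. Let $\pi(p)$ be obtained by moving $p$ toward $o$ by the distance $\min\{3,|p-o|\}$. With $p=p(\xi)$ and $s=\delta(\xi)/\tau$, define
$$\psi(\xi)=\begin{cases}
\iota(\phi(p)) & s\le1,\\
\iota\big((2-s)\phi(p)+(s-1)\pi(p)\big) & 1\le s\le2,\\
(3-s)\,\iota(\pi(p))+(s-2)\,\iota(o) & 2\le s\le3,\\
\iota(o) & s\ge3.
\end{cases}$$
Part 3 is immediate. The formula is Lipschitz in $(p,s)$ with an absolute constant, and does not involve $p$ when $s\ge3$. This gives part 2 for arrays at distance less than $\tau/2$. For other pairs, part 2 holds as soon as $L\ge2/\tau$.

For part 1, suppose that $p$, if defined, lies in no trichromatic cell.

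- If $s\le1$, then (3), (4) and (6) give $\Phi(\xi,\psi(\xi))\ge\kappa/3-\kappa/6\ge\tau$.
- If $2<s<3$ and $\pi(p)\ne o$, then (3), (5) and (6) give $\Phi(\xi,\psi(\xi))\ge5\kappa/6\ge\tau$.
- In all other cases $\psi(\xi)\in\iota(T)$, so $\Phi(\xi,\psi(\xi))\ge\delta(\xi)>\tau$. $\square$

### A.4 Deciding many requests

Our networks will have $k$ *columns* of bounded size and a bounded number of *central* monotone gates. Every wire belongs to a column, and columns interact only through central gates. There are thus $O(k)$ wires. A column is *clean* if none of its wires is faulty, and *dirty* otherwise.

**Lemma 7.** *For each $\alpha\in(0,1]$ there are $\beta,\eta>0$ such that, for large $k$, arbiters and monotone gates form a network of this kind, called a **stage**, with the following properties. One central gate depends only on Alice's input, one depends only on Bob's, and the rest of the stage is public. Column $i$ has an input signal $z_i$ and an output signal $g_i$. In every state with at most $\eta k$ dirty columns:*

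1. *Every clean column has $|g_i|\le1$.*
2. *Suppose at least $\alpha k$ clean columns have $z_i\ne\emptyset$. Then either at least $\beta k$ clean columns have $g_i\cap z_i\neq\emptyset$, or a fixed public function of the state returns a point of a trichromatic cell.*

*Proof.* Take $\tau$ and $L$ from Lemma 6. Choose $n$ large and $\eta<\min\{\alpha/2,1/4\}$ small, so that $\omega=2^{1-n}+4\eta$ satisfies
$$2\omega<\tau/2,\qquad 2^{-n}+2L\omega<\tau/2. \tag{7}$$
Each $g_i$ will be the output of an arbiter in column $i$, which gives part 1. We describe the other gates and analyze them under the hypothesis of part 2.

**From requests to an array.** For $b\in\{0,1\}$, column $i$ forms a signal $\zeta_i^b$. It contains 1 if $b\in z_i$, and contains 0 if a public central gate fires. The column refines it to a set $\Lambda_i^b$ of precision $2^{-n}$. The central gate fires if at least $\alpha k$ columns report that $1\in\Lambda_i^0\cup\Lambda_i^1$.

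If this gate did not fire, every clean column with $z_i\ne\emptyset$ would make that report. So it fires, and both sets $\Lambda_i^b$ are nonempty in every clean column.

Put $\xi_i^b=\max\Lambda_i^b$ in clean columns and $\xi_i^b=0$ in dirty ones. Then $\|\xi\|\ge\alpha-\eta$, so $\xi$ is heavy. Moreover,
$$\xi_i^b>0\ \text{ implies that column $i$ is clean and } b\in z_i. \tag{8}$$
The function in part 2 returns $p(\xi)$, if it is defined.

Copies of all the sets $\Lambda_i^b$ go to Alice's gate and to Bob's. A heavy array $\xi'$ is *plausible* to a gate if, for all but at most $\eta k$ indices $i$, both entries of $\xi'_i$ belong to the corresponding sets that the gate receives. Plausibility is preserved when more input bits are on. The array $\xi$ is plausible to both gates, and every plausible array is within $\omega$ of $\xi$.

**Alice's gate.** Assign distinct codewords to the records, using Lemma 5 with $\gamma=1/200$. Column $i$ has one wire from Alice's gate to Bob's for each symbol of the alphabet. For every array $\xi'$ plausible to her, Alice turns on the codewords of her records for all color bits needed to evaluate $\psi(\xi')$. This rule is increasing.

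By (7) and Lemma 6(4), the vertices involved lie within $1+\sqrt2$ of one point. There are at most 25 such vertices, so she sends at most 50 records.

Bob *believes* a record if at least $k/2$ wires of its codeword arrive on. A record that was sent has at least $(1-\eta)k$ such wires. Any other has at most $50k/200+\eta k<k/2$. So he believes exactly the records she sent.

**Bob's gate.** For column $i$, Bob considers every array $\xi'$ plausible to him whose two entries at $i$ belong to the received sets. For each, he considers every choice of believed records covering the bits needed for $\psi(\xi')$, and evaluates $r_i(\xi',\psi(\xi'))$ from his tables.

He puts 1 in a signal $g_i'$ if some evaluation is positive, and 0 if some evaluation is negative. This rule is also increasing. Column $i$ passes $g_i'$ through an arbiter to obtain $g_i$.

**Progress.** Suppose $p(\xi)$ is undefined or lies in no trichromatic cell. By Lemma 6(1), at least $\tau k/2$ indices satisfy $|r_i(\xi,\psi(\xi))|\ge\tau/2$. Their columns are clean by (8).

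For such an index, the array $\xi$ supplies one of Bob's evaluations. Every other evaluation differs from it by at most $2^{-n}+2L\omega$, and so has the same sign by (7). Hence $g_i'=g_i=\{b\}$ for some $b$ with $\xi_i^b>0$. By (8), $b\in z_i$. Take $\beta=\tau/2$. $\square$

### A.5 Completing the proof

There are three cases. In each we build a network with $O(k)$ wires. We merge Alice's central gates into one monotone gate, and likewise Bob's. By Lemma 3, the resulting market has just two private preferences, both substitutable.

For any large $m$, choose $k=\Theta(m)$ and add isolated pairs to obtain exactly $m$ contracts. If $\varepsilon$ is small, an $\varepsilon$-stable allocation gives a state in which the fraction of dirty columns is as small as we wish. With $O(m)$ further bits, Alice and Bob can check $\varepsilon$-stability and learn this state.

In Cases 1 and 2, assume that every market of the domain has a stable allocation. Some preference in the domain is not pseudo-substitutable. Exchanging the sides if necessary, we may assume it is a hospital preference. No exchange is needed in the many-to-one setting. Arbiters and stages are then available.

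Since the domain is not a deferred acceptance domain, one of Cases 1 and 2 applies. In each we show that some stage returns a point of a trichromatic cell. Alice and Bob can test the boundedly many candidate cells with $O(k)$ bits, so the protocol must cost $2^{\Omega(k)}$.

**Case 1: Some doctor preference is not pseudo-substitutable.** Use one stage with $\alpha=1/2$. In each column, feed $g_i$ to a dual arbiter, interchange its two output wires, and use the result as $z_i$.

In a clean column, $z_i\neq\emptyset$, and $g_i=\{b\}$ implies $z_i=\{1-b\}$. Thus $g_i\cap z_i=\emptyset$ in every clean column. By Lemma 7, the stage returns the required point.

**Case 2: Some hospital preference $P$ is not online.** Define *doomed* pairs by downward induction on $|O|$. An admissible pair $(O,R)$ is doomed if there is $O'\supsetneq O$ such that every admissible $(O',R')$ with $R'\supseteq R$ is doomed. This includes the case in which no such $R'$ exists. Fix one such set $O'=\sigma(O,R)$.

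The admissible pairs that are not doomed have the extension property of Definition 2. Hence $(\emptyset,\emptyset)$ is doomed.

A *play* is a sequence of doomed pairs $(O_0,R_0),\dots,(O_q,R_q)$ that starts at $(\emptyset,\emptyset)$ and satisfies $O_{j+1}=\sigma(O_j,R_j)$. With $e=|E|$, we have $q\le e$. The *code* of the play concatenates the characteristic vectors of $R_1,\dots,R_q$, and it determines the play.

A binary word $w$ is *valid for* $R$ if it is a prefix of the code of a play with all $R_j\subseteq R$. Put $O(w)=\sigma(O_j,R_j)$, where $j=\lfloor|w|/e\rfloor$. This set depends only on $w$ and grows as $w$ is extended. Validity is preserved when $R$ grows, and valid words have length at most $e^2$. We claim:
$$\text{if $w$ is valid for $R$ and $(O(w),R)$ is admissible, then $w0$ or $w1$ is valid for $R$.} \tag{9}$$
This is clear if $w$ is a proper prefix of the code. Otherwise $O(w)=\sigma(O_q,R_q)$ and $R\supseteq R_q$. Then $(O(w),R)$ is doomed and extends the play.

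Use stages $j=0,\dots,e^2$, with parameters $\alpha_0=1/2$ and $\alpha_{j+1}=\beta(\alpha_j)/2$. Add to each column a hospital gate for $P$, with input $O$ and output $R$. Write $z^j,g^j$ for that column's signals at stage $j$.

Call a word $w_0\cdots w_{j-1}$ *active* if it is valid for $R$ and $w_l\in g^l$ for all $l<j$. Connect the column by two increasing rules:

- $O$ is the union of the sets $O(w)$ over all active words $w$.
- $b\in z^j$ if some active word $w$ of length $j$ has $wb$ valid for $R$.

In a clean column, each $|g^j|\le1$. The active words are therefore the prefixes of a single word $w^*$, possibly empty, and $O=O(w^*)$. By (9), every active word has a valid one-letter extension. So an active word of length $j$ implies $z^j\ne\emptyset$. In turn, $g^j\cap z^j\ne\emptyset$ implies an active word of length $j+1$.

Suppose no stage returns a point of a trichromatic cell. By Lemma 7 and induction, at least $\alpha_jk$ clean columns have an active word of length $j$, for every $j\le e^2+1$. The factor $1/2$ in $\alpha_{j+1}$ allows for columns with faults outside stage $j$. For $j=e^2+1$ this is impossible.

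**Case 3: Some market of the domain has no stable allocation.** By Lemma 3(2), some fixed network of preference gates has no solution. Insert in each of its wires an AND with an external bit $s$. For $s=1$ there is no solution. For $s=0$ all preference gates have constant inputs, so there is one. This bounded network thus forces $s=0$. Using OR instead forces $s=1$. A copying gate with one output fed back to its input supplies a free bit.

Give Alice and Bob subsets of the $2^k$ codewords, with $\gamma=1/200$. Each column has one free bit per symbol. We force the monotone condition that at least two of them are on to be false.

Alice's gate sends 1 to every column if some codeword in her set has at least $2k/3$ of its bits on, and sends 0 otherwise. Bob's gate does the same for his set. Each column forces both received bits to be 1.

If the sets intersect, the network has a solution, so the market has a stable allocation. Conversely, take a state with at most $k/4$ dirty columns. Both gates must send 1. Their two codewords then agree in at least $k/3-k/4>k/200$ positions, so they are equal.

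Running the protocol up to its cost bound and checking its output therefore decides whether two subsets of a set of size $2^k$ intersect. This requires $\Omega(2^k)$ bits (Kalyanasundaram and Schnitger, 1992).

In all three cases the cost is $2^{\Omega(m)}$. Decreasing $\varepsilon$ if necessary completes the proof. $\square$

## Appendix B: Proof of Proposition 2

Consider *ideal* arbiters and dual arbiters, which permit every output satisfying (1) or (2), respectively.

**Step 1: Every network of monotone gates and ideal gates has a solution.** We may drop the requirements $g\subseteq z$ and $g\supseteq z$. They are restored by following each ideal gate with the monotone gate $g\cap z$ or $g\cup z$.

Let there be $n$ ideal gates. Given their outputs $g$, take the least fixed point of the monotone gates. It supplies inputs $z_j(g)$ that are increasing in $g$.

For $t\in[-1,1]^n$ and $\theta\in(0,1)$, put $1\in g_j$ if $\theta+t_j>c_j$, and $0\in g_j$ if $\theta-t_j>c_j$. Here $c_j=1$ for an arbiter and $c_j=0$ for a dual arbiter. An arbiter then never outputs $\{0,1\}$, and a dual arbiter never outputs $\emptyset$. It remains to ensure that $g_j=z_j$ whenever $z_j$ is a singleton.

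Let $v_j(t)$ be the measure of $\{\theta:z_j=\{1\}\}$ minus the measure of $\{\theta:z_j=\{0\}\}$. Since $z_j$ increases with $\theta$, at most one of these sets is nonempty. The function $v$ is continuous, because the finitely many thresholds in $\theta$ move continuously with $t$.

By Brouwer's theorem, some $t$ equals the projection of $t+v(t)$ onto the cube. If $v_j(t)=0$, then $z_j$ is a singleton only for a null set of $\theta$. If $v_j(t)>0$, then $t_j=1$, so $g_j=\{1\}$ for all $\theta$, while $z_j$ is never $\{0\}$. The negative case is symmetric. Almost every $\theta$ thus gives a solution.

**Step 2: Simulating the preferences.** By Lemma 3(2) and Step 1, it suffices to produce an admissible $R$ from $O$ using monotone and ideal gates. Doctor gates follow by complementing all bits. For a pseudo-substitutable preference, use its selection.

For $P^\circ$, give an arbiter the input $z$ with $0\in z$ if $12\subseteq O$, and $1\in z$ if $34\subseteq O$. Reject $O\cap34$ if $0\in g$, and $O\cap12$ if $1\in g$. If $g\ne\emptyset$, the agent keeps one team and desires no single addition. If $g=\emptyset$, then $|O|\le2$ or $O=E$, and $O$ is acceptable.

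For $P^\bullet$, put $0\in z$ if $x\in O$ and $O\cap S\ne\emptyset$, and put $1\in z$ if $S+t\subseteq O$. Let $g$ be an arbiter's output on $z$. Put $0\in z'$ if $v\in O$, and $1\in z'$ if $u\in O$. Let $g'$ be a dual arbiter's output on $z'$.

Reject $O\cap S$ if $0\in g$, and reject $t$ if $1\in g$. If $1\in g$ and $x\in O$, also reject $S_{b+1}$ for each $b\in g'$. There are four possibilities.

- If $g=\emptyset$, nothing is rejected, and $O$ lies in tier 1, 5, 6 or 7.
- If $g=\{0\}$, the kept set lies in tier 5, where no single member of $S$ is desired.
- If $g=\{1\}$ and $x\notin O$, the kept set lies in tier 6, where $t$ is not desired.
- If $g=\{1\}$ and $x\in O$, the kept set is $xS_0S_1u$, $xS_0S_2v$, $xS_0uv$, or the core of tier 2, 3 or 4. At none of these is $t$ or a single rejected member of $S$ desired.

In each case $(O,R)$ is admissible. $\square$
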